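# The Value of Outcome Aggregates under Interval Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome is released only as an interval, published aggregates of that outcome shrink the identification region for the best linear predictor. We ask how far this can go, and whether the answer depends on how the intervals were drawn. We answer both questions to first order in the interval width $\epsilon$, for mechanisms that report the cell of an independent random partition. A fixed list of moments matters only through the derivatives of its transformations. Quantiles add nothing while their number is small relative to $1/\epsilon$. A short table of moments comes arbitrarily close to a factor of two of the region given by the entire outcome distribution, and the factor is sharp. For continuously distributed scores, we characterize exactly the mechanisms for which the rest of the distribution adds nothing and those for which it adds the most. Independently drawn anchors are in the first class and common brackets are in the second. With normal data and brackets of equal width, knowing the distribution multiplies the width of a slope's identified interval by $\sqrt{1-\rho^2}$ if the brackets are randomly shifted and by $\sqrt{(1-\rho^2)/2}$ if they are common, where $\rho^2$ is the regressor's incremental $R^2$.

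## 1 Introduction

A data custodian who reports income in intervals can still publish its mean, its variance and its quantiles. Beresteanu and Moosavi Ramezanzadeh (2026), henceforth BMR, show that such aggregates tighten the identification region for a best linear predictor (BLP). Their illustration contains a sharp contrast. A known second moment leaves 16.4% of the area of the region, while a known median leaves 96.5%. The intervals in that illustration are also of a particular kind, since each respondent receives separately drawn bracket boundaries.

These features suggest a question. If the custodian keeps publishing aggregates of the outcome, where does the shrinkage stop, which aggregates get there, and does it matter that the brackets were randomized? Every such aggregate is a functional of the outcome distribution, so the limit is the region obtained when that distribution is known. With overlapping intervals, this region is the solution of a constrained transport problem. We show that it has a simple description when the intervals are narrow.

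**Overview of the analysis and contributions.** Each direction in coefficient space has a score, which is a linear function of the regressors. Two measures of the dispersion of the score given the outcome govern the results: its mean absolute deviation from the median, and its Gini mean difference. They define an outer and an inner region, which differ by a factor of at most two.

We first show that fixed tables of moments can approach the outer region and cannot pass it. We then show that the region under a known distribution always lies between the two. Its location depends on how well the outcome predicts its own position within the reported interval. For continuously distributed scores, the outer region is attained if and only if the outcome predicts none of that position, and the inner region if and only if it predicts all of it. When respondents are assigned to one of $K$ staggered sets of brackets, the region is a Minkowski average of the two, with weight $1/K$ on the inner one.

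The main tool is a repair result. A selection from the intervals whose distribution is almost correct can be moved slightly, within the intervals, to one whose distribution is exactly correct. The same result shows that a table of quantiles goes from worthless to exhaustive as its length passes the order $1/\epsilon$.

**Related literature.** The unrestricted region is due to Beresteanu and Molinari (2008) and Stoye (2007), in the setting of Manski and Tamer (2002). BMR introduce the restricted regions studied here, and give a Lagrangian formula for finitely many moments and a sorting rule for one quantile. Our mechanisms are the interval mechanisms of Ding and Ding (2022).

Known marginals lead to rearrangement bounds in data combination; see Pacini (2019), D'Haultfœuille, Gaillac and Maurel (2024), and the survey of Galichon and Henry (2026). With common brackets those bounds apply bracket by bracket, so that case is classical. They do not apply in this way when the intervals overlap. Tabri (2026) uses constrained transport to combine incomplete records with known marginals for a different target.

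The closest expansions come from distributionally robust optimization. Bartl, Drapeau, Obłój and Wiesel (2021) differentiate worst-case values over small Wasserstein balls under finitely many linear constraints. Sauldubois and Touzi (2024, Proposition 3.15) fix an entire marginal in an adapted Wasserstein ball, and obtain the distance from a gradient to the functions of the constrained variable. Our formula for short tables and our outer region are $L^1$ analogues of their expressions. With interval data, however, the analogue of the fixed-marginal formula can be wrong by a factor of two, and we determine when it is right. The idea that a random offset decouples a rounding error from the signal is familiar from dithered quantization (Gray and Stockham, 1993).

**Roadmap.** Section 2 states the results and Section 3 evaluates them in simple designs. Section 4 concludes. Appendix A records background results and Appendix B contains the proofs.

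## 2 Results

Let $y^*$ be the latent outcome, $x\in\mathbb R^d$ the covariates, $\tilde x=(1,x')'$ and $Q=E[\tilde x\tilde x']$. The BLP coefficient is $\theta^*=Q^{-1}E[\tilde xy^*]$.

**Assumption 1 (Regularity).** The variables $y^*$ and $x$ have finite second moments, and $Q$ is nonsingular. The outcome takes values in an open interval $S$, possibly unbounded. Its distribution $F$ has a continuous density $p$ on $S$, with $0<p\le\bar p<\infty$.

The law of $(y^*,x)$ stays fixed, and we consider a sequence of mechanisms indexed by $n$. We usually suppress the index.

**Assumption 2 (Narrow interval privacy).** A random partition of $S$ into countably many bounded intervals of positive length is drawn independently of $(y^*,x)$. The released interval $Y=[y_L,y_U]$ is the closure of the cell containing $y^*$. If $\Delta(t)$ is the length of the cell containing $t$, then for some $\epsilon=\epsilon_n\to0$,
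$$
\sup_{t\in S}E[\Delta(t)^2]\le\epsilon^2,\qquad \liminf_n E[\Delta(t)]/\epsilon>0\quad\text{for a.e. }t\in S .
$$

Write $\Delta=y_U-y_L$. By Fatou's lemma, $E[\Delta]$ is of exact order $\epsilon$. The position of a point $t$ in $Y$ is $\tau(t)=(t-y_L)/\Delta$, and $\tau^*=\tau(y^*)$.

A *selection* is a random variable $y\in Y$, and it may use additional randomization. As in BMR, an identification region collects the vectors $Q^{-1}E[\tilde xy]$ over all selections that reproduce the published aggregates. Assumption 2 describes the data on which these regions are evaluated. It is not imposed on the selections.

For $r\in\mathbb R^{d+1}$, define the score $s_r=r'Q^{-1}\tilde x$. We describe a region by its support function centered at $\theta^*$,
$$
H(r)=\sup_y E[s_r(y-y^*)],
$$
where $y$ ranges over the admissible selections. Its breadth in direction $r$ is $H(r)+H(-r)$. We write $H_F$ for the case in which the selection must have distribution $F$. No collection of functionals of $F$ can give a smaller region.

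Let $s_r'$ be a conditionally independent copy of $s_r$ given $y^*$, and set
$$
m_r(t)=\tfrac12\min_{c}E\big[|s_r-c|\,\big|\,y^*=t\big],\qquad g_r(t)=\tfrac14E\big[|s_r-s_r'|\,\big|\,y^*=t\big].
$$
The outer and inner regions have centered support functions
$$
M(r)=E[\Delta\, m_r(y^*)],\qquad G(r)=E[\Delta\, g_r(y^*)].
$$
The triangle inequality gives $g_r\le m_r$, and taking $c=s_r'$ gives $m_r\le 2g_r$. Hence
$$
G\le M\le 2G. \tag{2.1}
$$
After division by $\epsilon$, all these support functions are Lipschitz in $r$ with a common constant. An expansion that holds for every $r$ therefore holds uniformly over unit vectors.

### 2.1 Information on Moments and Quantiles

Call a transformation *regular* if it is absolutely continuous on compact subsets of the closure of $S$, and its derivative is a Lipschitz function plus a step function with finitely many jumps. Examples are $t$, $t^2$, $\min(t,a)$, and all polynomials when $S$ is bounded.

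A *short table* reports $E[f(y^*)]$ for a fixed vector $f=(f_1,\dots,f_J)'$ of regular transformations. It may also report $F$ at $k_n$ thresholds, provided $k_n\epsilon\to0$. Let $\dot f$ be the derivative of $f$.

**Proposition 2.1 (Value of a short table).** *Under Assumptions 1 and 2, the region given by a short table satisfies*
$$
H_{\rm tab}(r)=\tfrac12\min_{b\in\mathbb R^J}E\big[\Delta\,|s_r-b'\dot f(y^*)|\big]+o(\epsilon). \tag{2.2}
$$

An empty table gives the unrestricted value $\frac12E[\Delta|s_r|]+o(\epsilon)$. A mean removes a constant from the score, and a second moment removes a multiple of $y^*$. The quantiles do not appear in (2.2). A quantile constrains only the records whose intervals contain it, and these are a fraction $O(\epsilon)$ of the population.

**Corollary 2.2 (Limit of short tables).** *Every short table satisfies $H_{\rm tab}(r)\ge M(r)+o(\epsilon)$. Conversely, let $a_1,a_2,\dots$ be dense in $S$ and let $\delta>0$. There is a $J$, not depending on the mechanism, such that the table of truncated means $E[\min(y^*,a_j)]$, $j\le J$, satisfies $H_{\rm tab}(r)\le M(r)+\delta\epsilon+o(\epsilon)$ for all unit vectors $r$.*

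### 2.2 Information on the Distribution of $y^*$

Matching a distribution imposes infinitely many restrictions. The next result shows that it is enough to match them approximately.

**Proposition 2.3 (Repair of a selection).** *Under Assumptions 1 and 2, let $y=y_n$ be selections with*
$$
\int|P(y\le t)-F(t)|\,dF(t)=o(\epsilon).
$$
*Then there are selections $y'$ with distribution exactly $F$ such that $E[\|\tilde x\|\,|y'-y|]=o(\epsilon)$.*

**Corollary 2.4 (Many quantiles).** *If the custodian publishes the quantiles at levels $j/(k_n+1)$, $j=1,\dots,k_n$, and $k_n\epsilon\to\infty$, then $H(r)=H_F(r)+o(\epsilon)$.*

Together with Proposition 2.1, this places the threshold for a table of quantiles at order $1/\epsilon$ for every mechanism. We next bound $H_F$ itself.

**Proposition 2.5 (Factor-of-two bounds).** *Under Assumptions 1 and 2,*
$$
G(r)+o(\epsilon)\le H_F(r)\le M(r)+o(\epsilon).
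$$

By (2.1) and Corollary 2.2, a short table achieves $H_{\rm tab}\le 2H_F+\delta\epsilon+o(\epsilon)$. Up to that tolerance, all remaining information about the outcome distribution can at most halve the region in any direction. Section 3 shows that the factor two is attained.

### 2.3 The Role of the Mechanism

Define the width-weighted mean position of an outcome, and the share of the variation in position that it explains, by
$$
\pi(t)=\frac{E[\Delta\tau^*\mid y^*=t]}{E[\Delta\mid y^*=t]},\qquad
\chi_n=\frac{E[\Delta(\pi(y^*)-\frac12)^2]}{E[\Delta(\tau^*-\frac12)^2]}\in[0,1].
$$
The index depends only on the mechanism and $F$. It is zero when the interval midpoint is conditionally unbiased for $y^*$. It is one when $y^*$ determines its own position in the interval.

**Proposition 2.6 (Characterization of the two extremes).** *Let Assumptions 1 and 2 hold.*

1. *If $\chi_n\to0$, then $H_F(r)=M(r)+o(\epsilon)$ for every $r$.*
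2. *If $\chi_n\to1$, then $H_F(r)=G(r)+o(\epsilon)$ for every $r$.*
3. *Suppose the conditional law of $s_r$ given $y^*$ is almost surely atomless for some $r$. For that $r$, $H_F(r)=M(r)+o(\epsilon)$ implies $\chi_n\to0$, and $H_F(r)=G(r)+o(\epsilon)$ implies $\chi_n\to1$.*

Under the condition in part 3, short tables can approximate the value of the whole distribution if and only if $\chi_n\to0$.

The intuition is as follows. An extremal selection would like to send high-score records to their upper endpoints and low-score records to their lower endpoints. With common brackets, this piles mass on the bracket boundaries, which a known distribution forbids. The records must spread across the bracket in order of score, and this produces the Gini mean difference. With well-dispersed boundaries, the mass sent to endpoints is already spread out.

**Proposition 2.7 (Standard mechanisms).** *Let Assumption 1 hold. Refer to the cell boundaries as anchors.*

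1. *If Assumption 2 holds and the partition is deterministic, then $\chi_n=1$.*
2. *If Assumption 2 holds, $S=\mathbb R$, and the law of the partition is translation invariant, then $\chi_n\to0$.*
3. *If $S$ is bounded, $\inf_Sp>0$, and $n$ anchors are drawn independently from $F$, then Assumption 2 holds with $\epsilon$ proportional to $1/n$, and $\chi_n\to0$.*
4. *If $S=\mathbb R$ and the anchors are $\epsilon(\mathbb Z+k/K)$, where $K$ is fixed and $k$ is uniform on $\{0,\dots,K-1\}$, then*
$$
H_F(r)=\Big(1-\frac1K\Big)M(r)+\frac1K\,G(r)+o(\epsilon).
$$

Part 3 is the many-anchor version of the mechanism in BMR's illustration. Part 4 shows that using two staggered questionnaires in place of one gives up half of the gain that the distribution offers over short tables.

**Corollary 2.8 (Normal data).** *Let Assumption 2 hold with $E[\Delta(t)]$ constant in $t$, and let $(y^*,x)$ be nondegenerate jointly normal. Let $\rho$ be the correlation between $y^*$ and the residual from projecting $x_j$ on the other regressors. Consider the ratio of the width of the identified interval for $\theta_j$, $j\ge1$, to its unrestricted width.*

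1. *With the mean and $o(1/\epsilon)$ quantiles known, the ratio tends to $1$.*
2. *With the mean and second moment known, it tends to $\sqrt{1-\rho^2}$.*
3. *With $F$ known, its limit points lie between $\sqrt{(1-\rho^2)/2}$ and $\sqrt{1-\rho^2}$. It tends to the lower value if and only if $\chi_n\to1$, and to the upper value if and only if $\chi_n\to0$.*

With normal data and randomly shifted brackets, two numbers therefore carry all the first-order identifying power of the distribution.

## 3 Numerical Illustration

Table 1 evaluates the limits above for a normal outcome and brackets of equal width. The first two columns use a jointly normal regressor. The last uses a binary regressor that is independent of the outcome and takes each value with probability one half. In that design the slope score is $\pm2$, so $m_r=1$, $g_r=\frac12$, and the factor two is attained.

**Table 1.** Limiting width of the slope interval, relative to the unrestricted width.

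| Published information | Brackets | $\rho=0.4$ | $\rho=0.8$ | Binary |
|---|---|---|---|---|
| Mean and deciles | any row below | 1.000 | 1.000 | 1.000 |
| Mean and second moment | any row below | 0.917 | 0.600 | 1.000 |
| Distribution | uniformly shifted | 0.917 | 0.600 | 1.000 |
| Distribution | four staggered sets | 0.849 | 0.556 | 0.875 |
| Distribution | two staggered sets | 0.782 | 0.512 | 0.750 |
| Distribution | common | 0.648 | 0.424 | 0.500 |

The effect of the mechanism is visible even with few anchors. Keep the binary regressor and let $y^*$ be uniform on $(0,1)$, so that the unrestricted support value is $E[\Delta]$. With common brackets and $F$ known, the best selection gives the upper half of each bracket to the positive scores. The ratio is then exactly $\frac12$.

With $n$ independent uniform anchors, sort the $n+1$ points formed by the anchors and $y^*$. Move $y^*$ to the next larger point if the score is positive and to the next smaller point otherwise, leaving it in place if there is none. Its rank is uniform and independent of the sorted values both before and after the move, so this selection has distribution $F$. The mean spacing is $1/(n+2)$ and $E[\Delta]=2/(n+2)$. The ratio is therefore at least $n/(n+1)$ for every $n$, which is $\frac23$ with two anchors.

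## 4 Conclusion

For narrow intervals, a short table of moments delivers the identifying power of the outcome distribution up to a factor of two. Whether the remaining factor is available depends on the design of the brackets. Common brackets make the fine shape of the distribution informative, and independently drawn anchors make it redundant to first order.

These are first-order statements about population regions. They require a continuous outcome and exclude top-coded cells of fixed size. BMR's three-cell illustration is far from the narrow-interval limit, so Proposition 2.1 explains its contrast between the second moment and the median only qualitatively. Between the two extremes we have an exact expansion only for staggered brackets. Finally, a researcher who is willing to impose independence of the anchors on the selections may learn more than these regions allow.

## Appendix A. Background Results

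Throughout the appendices, $r$ is fixed and dropped from the notation.

### A.1 Selections with a given distribution

**Theorem A.1 (Artstein, 1983).** *A random nonempty compact set $X\subset\mathbb R$ can be coupled with a variable of law $\mu$ lying in $X$ almost surely if and only if $P(X\subset C)\le\mu(C)$ for every closed set $C$.*

When $X$ is an interval, it suffices to check compact intervals $C$. The inequality extends to open intervals by monotone limits, to open sets by connectedness of $X$, and to closed sets by outer regularity.

### A.2 Conditional ranks

Let $q(\cdot,t)$ be the quantile function of $s$ given $y^*=t$. The distributional transform (Rüschendorf, 2009), applied conditionally, gives a uniform variable $V$ with $s=q(V,y^*)$. It is built from $(y^*,x)$ and independent randomization, and it is independent of $y^*$ and the partition jointly. The usual quantile formulas read
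$$
g(t)=\int_0^1q(v,t)\big(v-\tfrac12\big)dv,\qquad m(t)=\int_0^1q(v,t)\big(\mathbf 1\{v>\tfrac12\}-\tfrac12\big)dv. \tag{A.1}
$$
By the Hoeffding–Fréchet rearrangement inequality, $E[s(U-\frac12)]\le E[g(y^*)]$ for every uniform $U$ independent of $y^*$.

### A.3 Lagrange duality

Let $C\subset\mathbb R\times\mathbb R^J$ be bounded and convex, with support function $h_C$. If zero is interior to its projection on $\mathbb R^J$, the supporting hyperplane theorem gives
$$
\sup\{z:(z,0)\in C\}=\min_b h_C(1,-b). \tag{A.2}
$$

## Appendix B. Proofs for Section 2

### B.1 Preliminary estimates

Let $T=y_L+U\Delta$, where $U$ is uniform on $[0,1]$ and independent of everything else. If $Z$ is independent of the partition given $y^*$, Assumption 2 gives
$$
E[\Delta|Z|]\le\epsilon E|Z|. \tag{B.1}
$$
Also, for every $t$, Chebyshev's inequality gives
$$
P(t\in Y)\le\bar p\int\min\{1,\epsilon^2/(u-t)^2\}\,du=4\bar p\epsilon. \tag{B.2}
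$$

**Lemma B.1 (Small cells).**

(a) *If $Z\in L^2$ has a fixed law, and $\zeta_n$ is uniformly bounded and tends to zero in probability, then $E[\Delta|Z\zeta_n|]=o(\epsilon)$.*

(b) *Uniformly over Borel functions $|\Psi|\le1$, $E[\Delta\Psi(y^*,T,Y)]=E[\Delta\Psi(T,y^*,Y)]+o(\epsilon)$.*

(c) *For bounded Lipschitz $\Psi$, $E[\Delta\Psi(\tau^*,y^*)]=E[\Delta\Psi(U,y^*)]+o(\epsilon)$.*

(d) *If $Z\in L^2$ is a fixed function of $(y^*,x)$, then $E[\Delta Z(\tau^*-\frac12)]=o(\epsilon)$.*

*Proof.* Part (a) follows from the Cauchy–Schwarz inequality and $E[Z^2\zeta_n^2]\to0$.

Given $Y$, the outcome has law $F(\cdot\mid Y)$. Since $\Delta\to0$ in probability and $p$ is continuous and positive, the total variation distance between this law and the uniform law on $Y$ tends to zero in probability. Part (b) now follows from (a).

For (c), use (b) to replace $\Psi(\tau^*,y^*)$ by $\Psi(U,T)$, and note that $E[\Delta|T-y^*|]\le\epsilon^2$.

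For (d), independence of the partition lets us replace $Z$ by $E[Z\mid y^*]$. Approximate this in $L^1$ by a bounded Lipschitz function of $y^*$, control the error by (B.1), and apply (c). ∎

### B.2 Proof of Proposition 2.1 and Corollary 2.2

If $b'\dot f=0$ almost everywhere, then $b'f$ is constant and its moment is redundant. We may therefore assume that the $\dot f_j(y^*)$ are linearly independent. Let $C_n$ be the set of vectors
$$
\epsilon^{-1}\big(E[s(y-y^*)],\ E[f(y)-f(y^*)]\big)
$$
generated by selections that satisfy the quantile restrictions. It is convex, because we may randomize between selections.

For a constant $C$ and every selection,
$$
\|f(y)-f(y^*)-\dot f(y^*)(y-y^*)\|\le C\Delta^2+C\Delta\,\mathbf 1\{Y\text{ contains a jump of }\dot f\}.
$$
The right side has mean $o(\epsilon)$ by (B.2) and Lemma B.1(a). In particular, the sets $C_n$ are uniformly bounded.

Fix $(a,b)$ and put $Z=as+b'\dot f(y^*)$. Over all selections, $E[Z(y-y^*)]$ is maximized by choosing $y_U$ when $Z>0$ and $y_L$ otherwise. By Lemma B.1(d), the maximum is
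$$
\tfrac12E[\Delta|Z|]-E[\Delta Z(\tau^*-\tfrac12)]=\tfrac12E[\Delta|Z|]+o(\epsilon).
$$
Now reset this selection to $y^*$ whenever $Y$ contains a published threshold. The quantile restrictions then hold exactly. The reset has probability at most $4\bar pk_n\epsilon\to0$, so it costs $o(\epsilon)$. Thus
$$
h_{C_n}(a,b)=\frac1{2\epsilon}E\big[\Delta|as+b'\dot f(y^*)|\big]+o(1). \tag{B.3}
$$
Both sides are Lipschitz with a common constant, so the error is uniform on compact sets.

Apply Fatou's lemma along convergent sequences of unit vectors $b$. Linear independence and Assumption 2 give $E[\Delta|b'\dot f(y^*)|]\ge c\epsilon\|b\|$ for some $c>0$, all $b$, and all large $n$. Hence zero is interior to the projection of $C_n$ on $\mathbb R^J$. The same bound confines the minimizers over $b$ of both sides of (B.3), at $a=1$, to a fixed compact set. Equation (A.2) now gives (2.2).

For the corollary, $H_{\rm tab}\ge M+o(\epsilon)$ because the conditional median minimizes absolute loss given $y^*$. For the converse, the derivatives $\mathbf 1\{t<a_j\}$ span a dense subspace of $L^1(F)$. They therefore approximate $q(\frac12,\cdot)$, and (B.1) bounds the resulting error in (2.2). A finite net of directions makes $J$ uniform in $r$. ∎

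### B.3 Proof of Proposition 2.3 and Corollary 2.4

We work with ranks. Put $u=F(y)$, $u^*=F(y^*)$ and $I=[u_L,u_U]=F(Y)$, and write $|I|$ for the length of $I$. Then $E|I|^2\le\bar p^2\epsilon^2$, and $u^*$ is uniform on $I$ given $I$.

It suffices to find a uniform $u'\in I$ with $u'-u=o_P(\epsilon)$. Indeed, $F^{-1}$ is locally Lipschitz on $(0,1)$, so $y'=F^{-1}(u')$ satisfies $y'-y=o_P(\epsilon)$. Since $|y'-y|\le\Delta$, Lemma B.1(a) gives the conclusion. By a diagonal argument, it is enough to construct, for each fixed $\eta\in(0,1)$, a uniform $u'\in I$ with
$$
\limsup_n P(|u'-u|>\eta\epsilon)\le(7+\bar p^2)\eta. \tag{B.4}
$$

**Step 1: the discrepancy is locally small.** Let $e_0(v)=P(u\le v)-P(u^*\le v)$. By hypothesis, $\int|e_0|=\omega\epsilon$ with $\omega\to0$. Choose $L\to\infty$ with $L\omega\to0$, and let $N$ be the event $\{|I|\le L\epsilon\}$. Define
$$
e(v)=P(N,u\le v)-P(N,u^*\le v),\qquad e^\#(v)=\sup_{|v'-v|<3L\epsilon}|e(v')|.
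$$
We claim that $e^\#(u^*)=o_P(\epsilon)$.

First, for $|v'-v|<3L\epsilon$,
$$
|e(v')-e_0(v')|\le P\big(N^c,\ \operatorname{dist}(v,I)\le3L\epsilon\big).
$$
The integral of the right side over $v$ is at most $7E[|I|\mathbf 1_{N^c}]\le7\bar p^2\epsilon/L=o(\epsilon)$.

Second, $e_0(v)+v$ is nondecreasing. If $|e_0(v')|>\gamma\epsilon$ for a fixed $\gamma>0$, the integral of $|e_0|$ over the points within $\gamma\epsilon$ of $v'$ is therefore at least $\gamma^2\epsilon^2/2$. By Markov's inequality, the points within $3L\epsilon$ of some such $v'$ have Lebesgue measure at most $4(3L+\gamma)\omega/\gamma^2\to0$. Since $u^*$ is uniform, the claim follows.

**Step 2: most intervals are nearly covered by many others.** Let $D=\{|I|\le\epsilon/\eta\}$, so that $D\subset N$ for large $n$. Define
$$
R^+(a,b)=P\big(D,\ u_L\le a+\tfrac{\eta\epsilon}2,\ u_U\ge b\big),\qquad R^-(a,b)=P\big(D,\ u_L\le a,\ u_U\ge b-\tfrac{\eta\epsilon}2\big).
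$$
Split $[0,1]$ into at most $3/(\eta\epsilon)$ pieces of length at most $\eta\epsilon/2$. For one piece, let $\nu$ be the subprobability law of $u_U$ on the event that $D$ occurs and $u_L$ lies in the piece. On this event $R^+(u_L,u_U)\ge\nu[u_U,\infty)$. Moreover, $\nu\{b:\nu[b,\infty)<\eta^2\epsilon\}\le\eta^2\epsilon$. Summing over pieces, and arguing symmetrically for $R^-$, gives for each sign
$$
P\big(D,\ R^\pm(u_L,u_U)<\eta^2\epsilon\big)\le3\eta.
$$

**Step 3: smaller intervals.** Call a realization *pinned* if
$$
\eta\epsilon\le|I|\le\epsilon/\eta,\qquad \min_\pm R^\pm(u_L,u_U)\ge\eta^2\epsilon,\qquad e^\#(u^*)\le\eta^5\epsilon/4,
$$
and an independent coin with success probability $1-\eta$ succeeds. Define $I'\subset I$ as follows.

- For pinned realizations, $I'$ is the leftmost closed subinterval of $I$ of length $\eta\epsilon$ that contains $u$.
- On $N^c$, $I'=\{u^*\}$.
- In all other cases, $I'=I$.

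Every $u'\in I'$ is within $\eta\epsilon$ of $u$ if the realization is pinned or $|I|<\eta\epsilon$. By Steps 1 and 2, the remaining probability is at most $\bar p^2\eta^2+6\eta+\eta+o(1)$. Thus any $u'\in I'$ satisfies (B.4).

**Step 4: Artstein's inequalities.** By Theorem A.1, it remains to show $P(I'\subset B)\le P(u^*\in B)$ for every $B=[a,b]\subset[0,1]$. The left side minus the right side equals $\alpha-\beta$, where
$$
\alpha=P(\text{pinned},\ I'\subset B,\ I\not\subset B),\qquad \beta=P(N,\ u^*\in B,\ I\not\subset B).
$$

Suppose that some pinned realization has $I'\subset B$ and $u_U>b$. Then both $a$ and its $u_L$ are at most $b-\eta\epsilon$. Every interval counted in its value of $R^+$ contains $[b-\eta\epsilon/2,b]$, extends beyond $b$, and has length at most $\epsilon/\eta$. Conditional uniformity of $u^*$ gives
$$
P\big(N,\ b-\tfrac{\eta\epsilon}2\le u^*\le b<u_U\big)\ge\eta^2\epsilon\cdot\frac{\eta\epsilon/2}{\epsilon/\eta}=\frac{\eta^4\epsilon}2. \tag{B.5}
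$$
The symmetric bound holds at $a$ if some pinned realization has $I'\subset B$ and $u_L<a$.

*Case $b-a\le L\epsilon$.* We may assume $\alpha>0$. Then $\beta\ge\eta^4\epsilon/2$ by (B.5) or its mirror image. Both $a$ and $b$ lie within $2L\epsilon$ of $u^*$ for a pinned realization, so $|e(b)|+|e(a-)|\le\eta^5\epsilon/2\le\eta\beta$. Independence of the coin gives
$$
\alpha\le(1-\eta)P(N,\ u\in B,\ I\not\subset B)=(1-\eta)\big(\beta+e(b)-e(a-)\big)\le(1-\eta^2)\beta.
$$

*Case $b-a>L\epsilon$.* On $N$, the interval $I$ cannot contain both $a$ and $b$. Split $\alpha=\alpha_a+\alpha_b$ and $\beta=\beta_a+\beta_b$ according to the side on which $I$ leaves $B$. Then $\beta_b=P(N,u^*\le b<u_U)$, and
$$
\alpha_b\le(1-\eta)P(N,\ u\le b<u_U)=(1-\eta)\big(\beta_b+e(b)\big).
$$
If $\alpha_b>0$, a pinned interval contains $b$, so (B.5) gives $|e(b)|\le\eta^5\epsilon/4\le\eta\beta_b$. Hence $\alpha_b\le\beta_b$. In the same way, $\alpha_a\le(1-\eta)(\beta_a-e(a-))$ gives $\alpha_a\le\beta_a$.

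In both cases $\alpha\le\beta$, which proves the proposition.

For Corollary 2.4, any selection that matches the published quantiles satisfies $\sup_t|P(y\le t)-F(t)|\le1/(k_n+1)=o(\epsilon)$. Repairing a nearly optimal one gives $H\le H_F+o(\epsilon)$. The reverse inequality is immediate. ∎

### B.4 Proof of Proposition 2.5

We record the two bounds in forms that will be used again.

**Lemma B.2 (Position rules).** *Fix a Borel map $\vartheta:[0,1]\to[0,1]$, and let $\Phi$ be the distribution function of $\vartheta(V)$. If*
$$
E\big|E[\Delta(\Phi(\tau^*)-\tau^*)\mid y^*]\big|=o(\epsilon),
$$
*then*
$$
H_F\ge E\Big[\Delta\int_0^1q(v,y^*)\big(\vartheta(v)-\tfrac12\big)dv\Big]+o(\epsilon).
$$

*Proof.* Take $y=y_L+\Delta\vartheta(V)$. By Lemma B.1(d), $E[s(y-y^*)]$ equals the stated right side. Let $\sigma(t)$ be $p(t)$ times the sign of $P(y\le t)-F(t)$. By Fubini's theorem and Lemma B.1(b),
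$$
\begin{aligned}
\int|P(y\le t)-F(t)|\,dF(t)&=E\big[\Delta\sigma(T)\big(\Phi(\tau(T))-\mathbf 1\{y^*\le T\}\big)\big]\\
&=E\big[\Delta\sigma(y^*)\big(\Phi(\tau^*)-\tau^*\big)\big]+o(\epsilon)=o(\epsilon).
\end{aligned}
$$
Proposition 2.3 completes the proof. ∎

With $\vartheta(v)=v$, the lemma and (A.1) give $H_F\ge G+o(\epsilon)$.

For the upper bound, define for a random variable $C$
$$
\mathcal D[C]=E\big[\Delta\big((s-C)^+\mathbf 1\{T>y^*\}+(s-C)^-\mathbf 1\{T<y^*\}\big)\big].
$$
Changing $C$ to $C'$ changes $\mathcal D$ by at most $E[\Delta|C-C'|]$. If $c$ is bounded and Borel and $y$ has law $F$, then $E\int_{y^*}^yc(t)\,dt=0$. Therefore
$$
E[s(y-y^*)]=E\int_{y^*}^y(s-c(t))\,dt\le\mathcal D[c(T)]. \tag{B.6}
$$

Let $c_0=q(\frac12,\cdot)$ and $z=s-c_0(y^*)$. Choose a bounded Lipschitz $\tilde c$ within $\delta$ of $c_0$ in $L^1(F)$. Then $E[\Delta|\tilde c(T)-c_0(y^*)|]\le\delta\epsilon+O(\epsilon^2)$. Apply (B.6) with $c=\tilde c+\lambda\sigma$ and let $\delta\to0$. For any $\lambda\ge0$ and any Borel functions $|\sigma|=|\sigma_n|\le1$, we obtain
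$$
H_F\le\mathcal D[c_0(y^*)+\lambda\sigma(T)]+o(\epsilon). \tag{B.7}
$$
At $\lambda=0$, Lemma B.1(d) gives
$$
\mathcal D[c_0(y^*)]=E\big[\Delta\big(z^+(1-\tau^*)+z^-\tau^*\big)\big]=\tfrac12E[\Delta|z|]+o(\epsilon)=M+o(\epsilon).\qquad∎
$$

### B.5 Proof of Proposition 2.6

By Lemma B.1(c), the denominator of $\chi_n$ is $E[\Delta]/12+o(\epsilon)$. Also, $\pi(y^*)$ is the width-weighted least squares projection of $\tau^*$ on functions of $y^*$. Since positions are bounded, it follows that:

- $\chi_n\to0$ if and only if $E[\Delta|\pi(y^*)-\frac12|]=o(\epsilon)$;
- $\chi_n\to1$ if and only if $E[\Delta|\tau^*-\hat\pi(y^*)|]=o(\epsilon)$ for some functions $\hat\pi=\hat\pi_n:S\to[0,1]$.

**Part 1.** Apply Lemma B.2 with $\vartheta(v)=\mathbf 1\{v>\frac12\}$. Then $\Phi=\frac12$ on $[0,1)$, so its hypothesis is $E[\Delta|\pi(y^*)-\frac12|]=o(\epsilon)$. By (A.1), $H_F\ge M+o(\epsilon)$. Proposition 2.5 gives the reverse inequality.

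**Part 2.** Choose a bounded Lipschitz $\tilde q$ with $E|\tilde q(U,y^*)-q(U,y^*)|\le\delta$, and use $c(t)=\tilde q(\hat\pi(t),t)$ in (B.6). Lemma B.1(b) gives $E[\Delta|\hat\pi(T)-U|]=o(\epsilon)$. Hence
$$
H_F\le\mathcal D[q(U,y^*)]+\delta\epsilon+o(\epsilon).
$$
Since $s=q(V,y^*)$ and $q$ is nondecreasing in its first argument, integrating over $U$ gives
$$
\mathcal D[q(U,y^*)]=E[\Delta s(V-\tau^*)]-E\Big[\Delta\int_{\tau^*}^Vq(v,y^*)\,dv\Big].
$$
The first term is $G+o(\epsilon)$ by (A.1) and Lemma B.1(d). In the second, replacing $q$ by $\tilde q$ costs at most $\delta\epsilon$. What remains is $o(\epsilon)$, by Lemma B.1(c) applied to $\Psi(v,t)=\int_0^v\tilde q(u,t)\,du$. Let $\delta\to0$ and use Proposition 2.5.

**Part 3, outer region.** For $|a|\le\lambda$,
$$
\begin{aligned}
(z-a)^+&\le z^+-a\mathbf 1\{z>0\}+\lambda\mathbf 1\{|z|\le\lambda\},\\
(z-a)^-&\le z^-+a\mathbf 1\{z<0\}+\lambda\mathbf 1\{|z|\le\lambda\}.
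\end{aligned}
$$
By atomlessness, each sign of $z$ has probability $\frac12$ given $(y^*,Y,T)$. Thus (B.7) implies
$$
H_F\le M-\tfrac\lambda2E[\Delta\sigma(T)\operatorname{sgn}(T-y^*)]+\lambda\epsilon P(|z|\le\lambda)+o(\epsilon).
$$
Take $\sigma=\operatorname{sgn}(\pi-\frac12)$. By Lemma B.1(b), the expectation equals
$$
E[\Delta\sigma(y^*)(2\tau^*-1)]+o(\epsilon)=2E[\Delta|\pi(y^*)-\tfrac12|]+o(\epsilon).
$$
If $H_F=M+o(\epsilon)$, then $\limsup\epsilon^{-1}E[\Delta|\pi(y^*)-\frac12|]\le P(|z|\le\lambda)$ for every $\lambda>0$. Letting $\lambda\to0$ gives $\chi_n\to0$.

**Part 3, inner region.** Suppose $H_F=G+o(\epsilon)$. We take a selection that attains $G$ to first order and try to improve it by sorting within small windows.

*The selection.* Let $y$ be the $V$-quantile of $F(\cdot\mid Y)$. Then $(y,Y)$ has the same law as $(y^*,Y)$, and $\tau(y)-V\to0$ in probability. By Lemma B.1, $E[s(y-y^*)]=G+o(\epsilon)$. We can therefore choose $\eta=\eta_n\to0$ so slowly that
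$$
H_F-E[s(y-y^*)]=o(\eta\epsilon). \tag{B.8}
$$
Divide the line into windows of length $\eta\epsilon$. Let $W$ be the window containing $y$, and let $w$ be its center. Put $A=\{W\subset Y,\ \Delta\ge\sqrt\eta\,\epsilon\}$.

Off $A$, either $\Delta<\sqrt\eta\,\epsilon$ or $\tau(y)$ is within $\sqrt\eta$ of $0$ or $1$. The latter event has vanishing probability, so $E[\Delta\mathbf 1_{A^c}]=o(\epsilon)$. Since $E[\Delta]$ is of exact order $\epsilon$, the Cauchy–Schwarz inequality gives $\liminf P(A)>0$.

*The perturbation.* On $A$, the law of $y$ given $(W,Y)$ is $F(\cdot\mid W)$. Let $v_1=\tau(w)$. Draw $v_2$ from the law of $v_1$ given $W$ and $A$, independently of everything else given $W$. Let $\xi=\operatorname{sgn}(v_1-v_2)$, with ties broken by a fair coin.

On $A$, draw $y'$ from $F(\cdot\mid W)$ conditioned to lie above its median if $\xi=1$, and below its median if $\xi=-1$. Off $A$, put $y'=y$. The sign $\xi$ is fair given $W$ and $A$, so $y'$ is a selection with law $F$. With $\beta=(y'-y)/(\eta\epsilon)\in[-1,1]$, equation (B.8) gives
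$$
\limsup E[s\beta\mid A]\le0. \tag{B.9}
$$

*The limit.* Take any subsequential weak limit of the law of $(s,V,y^*,v_1,v_2,\xi,\beta)$ given $A$. It has the following properties.

- The law of $(s,V,y^*)$ is dominated by a multiple of its fixed unconditional law, because $\liminf P(A)>0$. Hence $s=q(V,y^*)$ in the limit, and the expectations in (B.9) converge along the subsequence.
- We have $v_1=V$, because $|v_1-\tau(y)|\le\sqrt\eta$ on $A$.
- The vectors $(y^*,v_1,v_2,\xi)$ and $(y^*,v_2,v_1,-\xi)$ have the same law, and $\xi(v_1-v_2)\ge0$. These statements hold before the limit with $w$ in place of $y^*$, and $w-y^*\to0$ in probability.
- We have $E[\beta\mid y^*,v_1,v_2,\xi]=\xi/4$. Before the limit, $E[\beta\mid w,v_1,v_2,\xi]=\xi/4+o_P(1)$ on $A$, since $F(\cdot\mid W)$ is asymptotically uniform on $W$.

In the limit, therefore,
$$
0\ge E[s\beta]=\tfrac14E[\xi\,q(v_1,y^*)]=\tfrac18E|q(v_1,y^*)-q(v_2,y^*)|.
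$$
Atomlessness makes $q(\cdot,t)$ strictly increasing for almost every $t$, so $v_1=v_2$. Since the subsequence was arbitrary, $E[|v_1-v_2|\mathbf 1_A]\to0$.

On each window, let $\hat\pi$ equal the mean of $v_1$ given that window and $A$, or $\frac12$ if this event is null. Jensen's inequality gives $E[|\tau(y)-\hat\pi(y)|\mathbf 1_A]\to0$. Together with Lemma B.1(a) and $E[\Delta\mathbf 1_{A^c}]=o(\epsilon)$, this yields $E[\Delta|\tau(y)-\hat\pi(y)|]=o(\epsilon)$. Finally, $(y,Y)$ and $(y^*,Y)$ have the same law, so $\chi_n\to1$. ∎

### B.6 Proof of Proposition 2.7

**Part 1.** The position $\tau^*$ is a function of $y^*$, so $\pi(y^*)=\tau^*$.

**Part 2.** By translation invariance, $E[\Delta(\tau^*-\frac12)\mid y^*]$ is constant. The constant is $o(\epsilon)$ by Lemma B.1(d) with $Z=1$.

**Part 3.** Given $y^*=t$ and $t+v\in S$,
$$
P(y_U-t>v)=\big(1-F(t+v)+F(t)\big)^n\le e^{-nv\inf p}.
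$$
The same bound holds on the left, so $E[\Delta(t)^2]\le C/n^2$. By dominated convergence, both $nE[y_U-t\mid y^*=t]$ and $nE[t-y_L\mid y^*=t]$ tend to $1/p(t)$. This verifies Assumption 2. Since $2\Delta(\tau^*-\frac12)=(y^*-y_L)-(y_U-y^*)$, another application of dominated convergence gives $E[\Delta|\pi(y^*)-\frac12|]=o(1/n)$.

**Part 4.** Here $\Delta=\epsilon$. Put $\ell=\epsilon/K$ and write $t=[t]+\ell\varphi(t)$, where $[t]\in\ell\mathbb Z$ and $\varphi(t)\in[0,1)$. Given $(y^*,x)$, we have $\tau^*=(j+\varphi(y^*))/K$ with $j$ uniform on $\{0,\dots,K-1\}$.

For the lower bound, take $\vartheta(v)=\big((K-1)\mathbf 1\{v>\frac12\}+v\big)/K$. Counting the values of $j$ for which $\vartheta(V)\le\tau^*$ gives
$$
E[\Phi(\tau^*)\mid y^*]=\frac{K-\frac{K-1}2-(1-\varphi(y^*))}{K}=E[\tau^*\mid y^*].
$$
Lemma B.2 and (A.1) give $H_F\ge(1-1/K)M+G/K+o(\epsilon)$.

For the upper bound, let $y$ be a selection with law $F$, and decompose
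$$
E[s(y-y^*)]=E\big[s([y]-[y^*])\big]+\ell\,E\big[s(\varphi(y)-\varphi(y^*))\big].
$$
Almost surely $y\ne y_U$, so $[y]-[y^*]$ lies between $-j\ell$ and $(K-1-j)\ell$. For bounded Lipschitz $\tilde c$, the identity $E\int_{[y^*]}^{[y]}\tilde c=0$ shows that the first term equals
$$
E\big[(s-\tilde c(y^*))([y]-[y^*])\big]+O(\epsilon^2)\le\tfrac{(K-1)\ell}2E|s-\tilde c(y^*)|+O(\epsilon^2).
$$
Letting $\tilde c$ approach $c_0$ bounds it by $(1-1/K)M+o(\epsilon)$.

For the second term, apply Lemma B.1 to the deterministic grid $\ell\mathbb Z$. It shows that $E[s(\varphi(y^*)-\frac12)]\to0$, and that $(y^*,\varphi(y^*))$ converges in law to the product of $F$ and the uniform law. The pair $(y,\varphi(y))$ has the same law as $(y^*,\varphi(y^*))$, and $|y-y^*|\le\epsilon$. Hence, in every weak limit of $(s,y^*,\varphi(y))$, the last coordinate is uniform and independent of $y^*$. The rearrangement inequality in Appendix A.2 bounds the second term by $\ell E[g(y^*)]+o(\epsilon)=G/K+o(\epsilon)$. ∎

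### B.7 Proof of Corollary 2.8

By the Frisch–Waugh–Lovell identity, the score for $\theta_j$ is proportional to the residual of $x_j$. It is therefore centered normal, with some standard deviation $\varsigma>0$. Given $y^*$, it is normal with a mean that is affine in $y^*$ and with standard deviation $\varsigma\sqrt{1-\rho^2}$.

Since $E[\Delta(t)]$ is constant, the unrestricted leading term is $H_0=\frac12E[\Delta]\,\varsigma\sqrt{2/\pi}$, where $\pi$ here denotes the usual constant. Direct calculation gives $M=\sqrt{1-\rho^2}\,H_0$ and $G=M/\sqrt2$.

With the mean known, the minimum in (2.2) is attained at zero and equals $H_0$. With the mean and second moment known, $b'\dot f$ ranges over all affine functions, so the minimum equals $M$. These leading terms are the same for $r$ and $-r$. Part 3 follows from Propositions 2.5 and 2.6. ∎
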